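# A SHORT PROOF OF CONSISTENCY FOR EMPIRICAL LIKELIHOOD DISCRIMINANT ANALYSIS OF NON-GAUSSIAN VECTOR STATIONARY PROCESSES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short, self-contained proof of Akashi's theorem that the frequency domain empirical likelihood classifier is consistent. The likelihood ratio is bounded on one side by the arithmetic–geometric mean inequality and on the other by explicit weights. No Lagrange multiplier equation, central limit theorem or exponential moment bound is needed. We assume summable cumulants and make explicit what the original argument uses tacitly: continuous scores, a nonsingular second moment matrix, exclusive categories and a polynomial rate for one Riemann sum. A longer supplementary argument removes the last condition under Akashi's cumulant growth assumption. The same two bounds also yield both misclassification probabilities under contiguous hypotheses, provided the processes converge and the Riemann sum error is $o(n^{-1/2})$.

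## 1 Introduction

In time series discrimination, an observed stretch $X(1),\dots,X(n)$ must be assigned to one of two categories $\Pi_1$ and $\Pi_2$. Zhang and Taniguchi [14] treated categories with known spectral density matrices by a Whittle likelihood ratio. The empirical likelihood of Owen [12] requires only an estimating equation. It was developed in the frequency domain by Monti [7], Nordman and Lahiri [10], and Ogata and Taniguchi [11]. Akashi [1] turned it into a classifier, stated its consistency, and evaluated its errors under contiguous hypotheses.

Akashi's proof, the only earlier one we know, imports a quadratic expansion of the log empirical likelihood ratio from [11], together with limit theory for integrated periodograms. It applies the expansion at both the true and the false parameter. At a fixed false parameter the expansion can fail, as Section 6 shows. Ghosh and Chaudhuri [5] describe this phenomenon for independent data. Consistency, however, needs only one inequality at each parameter. We have two aims:

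(I) to prove consistency from two elementary inequalities and a law of large numbers;

(II) to obtain the contiguous limits from the same inequalities.

The individual devices are known. Hjort, McKeague and Van Keilegom [6] analyse empirical likelihood through its dual, taking feasibility as a hypothesis. Newey and Smith [9] evaluate the dual at a small trial vector in their consistency argument. Our weights are the Euclidean implied probabilities, which go back to Back and Brown [2]. Duchi, Glynn and Namkoong [4] and Namkoong [8] also argue directly with weights, and Peng and Schick [13] give deterministic bounds for the quadratic approximation. The cumulant calculations follow Brillinger [3]. Our contribution is to combine these devices so that the likelihood never has to be maximized and feasibility needs no separate proof.

Sections 2 and 3 describe the process and the classifier, and Section 4 states the theorems. Section 5 concerns non-Gaussian robustness, Section 6 contains the example, and Section 7 gives the proofs. The short consistency proof is Section 7.1.

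We write $M'$ and $M^*$ for the transpose and conjugate transpose, $|\cdot|$ for the Euclidean norm, and $\Phi$ for the standard normal distribution function. Integrals are over $[-\pi,\pi]$, and sums over $t$ run from $1$ to $n$.

## 2 Fundamental setting

Consider the real $s$-dimensional process
$$X(t)=\sum_{j\ge0}G_je(t-j),\qquad \sum_{j\ge0}\operatorname{tr}[G_jKG_j']<\infty .$$
The $e(t)$ are centred and uncorrelated, with positive definite covariance matrix $K$. The fourth cumulant of their components $j,k,l,r$ is $\kappa_{jklr}$ when the four times coincide, and zero otherwise. The spectral density matrix is
$$g(\omega)=\frac1{2\pi}G(\omega)KG(\omega)^*,\qquad G(\omega)=\sum_{j\ge0}G_je^{ij\omega}.$$
Let $Q_{a_1\cdots a_k}(u_1,\dots,u_{k-1})$ be the joint cumulant of $[X(0)]_{a_1},[X(u_1)]_{a_2},\dots,[X(u_{k-1})]_{a_k}$. Assumptions 1–3 are those of [1].

**Assumption 1.** The process is strictly stationary with finite moments of all orders, and
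$$\sum_{u\in\mathbb Z^{k-1}}\bigl(1+\max_j|u_j|\bigr)\,|Q_{a_1\cdots a_k}(u)|<\infty$$
for all $k\ge2$ and all $a_1,\dots,a_k$.

In particular, $g$ is Lipschitz. The next assumption is used only in Section 7.3.

**Assumption 2.** With $C_k=\max_{a_1,\dots,a_k}\sum_u|Q_{a_1\cdots a_k}(u)|$, the series $\sum_kC_kz^k/k!$ has positive radius of convergence.

## 3 Empirical likelihood approach for discriminant analysis

The classifier is built from a score family $f(\omega;\theta)$, which need not contain $g$.

**Assumption 3.** The parameter ranges over a compact set $\Theta\subset\mathbb R^p$, and $f=(2\pi)^{-1}B\Sigma_0B^*$. Here $B(\omega;\theta)=I+\sum_{j\ge1}B_j(\theta)e^{ij\omega}$ has real coefficients and $\Sigma_0$ is a fixed positive definite matrix. The function $f$ is twice continuously differentiable in $\theta$, and distinct parameters give functions that differ on a set of positive measure.

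Put $A_\alpha(\omega;\theta)=\partial f(\omega;\theta)^{-1}/\partial\theta_\alpha$. These matrices are Hermitian and satisfy $A_\alpha(-\omega;\theta)=\overline{A_\alpha(\omega;\theta)}$. With $\lambda_t=2\pi t/n$, define
$$D_t=\frac1{\sqrt{2\pi n}}\sum_{v=1}^nX(v)e^{iv\lambda_t},\qquad [m_t(\theta)]_\alpha=D_t^*A_\alpha(\lambda_t;\theta)D_t .$$
Thus $D_tD_t^*$ is the periodogram. The empirical likelihood ratio is
$$R(\theta)=\max\Bigl\{\prod_t nw_t:\ w_t\ge0,\ \sum_tw_t=1,\ \sum_tw_tm_t(\theta)=0\Bigr\},$$
with $R(\theta)=0$ if no weights are feasible. Set
$$L(\theta)=-\frac2n\log R(\theta),\qquad ELR(\theta_1:\theta_2)=L(\theta_2)-L(\theta_1).$$
The rule chooses $\Pi_1$ when $ELR(\theta_1:\theta_2)>0$ and $\Pi_2$ otherwise. We write $\Pr(k|j)$ for the probability of choosing $\Pi_k$ under $\Pi_j$.

To describe the categories, let
$$[V(\theta)]_\alpha=\frac1{2\pi}\int\operatorname{tr}[A_\alpha g]\,d\omega,\qquad [V_n(\theta)]_\alpha=\frac1n\sum_t\operatorname{tr}[A_\alpha(\lambda_t;\theta)g(\lambda_t)],$$
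$$[W(\theta)]_{\alpha\beta}=\frac1{2\pi}\int\bigl(\operatorname{tr}[A_\alpha gA_\beta g]+\operatorname{tr}[A_\alpha g]\operatorname{tr}[A_\beta g]\bigr)\,d\omega .$$
Category $\Pi_j$ is the hypothesis that the pivotal quantity is $\theta_j$, so that $V(\theta_j)=0$.

Three conventions are tacit in [1].

**(C1)** The matrix $f$ is invertible, and $f$ and its first two $\theta$-derivatives are continuous in $(\omega,\theta)$ for $\theta$ in a neighbourhood of $\Theta$.

**(C2)** Under $\Pi_j$, the matrix $W(\theta_j)$ is nonsingular.

**(C3)** The categories are exclusive: under $\Pi_j$, $V(\theta_k)\ne0$ for $k\ne j$.

Convention (C1) is how we read the smoothness in Assumption 3. Both (C2) and (C3) are used in [1], where Lemma 3 inverts $W$ and the proof of Theorem 1 takes $V'W^{-1}V$ to be positive at the false parameter. Without (C3), one process could belong to both categories, and the two error probabilities would sum to one.

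## 4 Main results

**Theorem 1.** *Let $\theta_1\neq\theta_2$ be fixed, and let Assumptions 1 and 3 and (C1)–(C3) hold. Suppose that either*

*(a) $V_n(\theta_j)=O(n^{-\delta})$ under $\Pi_j$, $j=1,2$, for some $\delta>0$; or*

*(b) Assumption 2 holds.*

*Then*
$$\lim_{n\to\infty}\Pr(2|1)=\lim_{n\to\infty}\Pr(1|2)=0 .$$

Case (a) has the short proof, and it contains the setting in which the argument of [1] operates. That argument replaces Fourier sums by integrals with error $O_p(n^{-1})$; see the proof of Lemma 2 and (23)–(26) there. It thereby treats $n^{-1/2}\sum_tm_t(\theta_j)$ as asymptotically centred normal, which by Lemma 3 below forces $V_n(\theta_j)=o(n^{-1/2})$. Condition (a) is weaker. It holds, for example, if the $A_\alpha$ are Hölder continuous in $\omega$ with any positive exponent.

Case (b) covers the assumptions listed in Theorem 1 of [1] with no rate at all. Its proof is longer, and we include it for completeness rather than as a simplification.

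We next consider contiguous categories,
$$\sqrt n\,(\theta_2-\theta_1)\to h,\qquad \theta_1\text{ fixed}. \tag{1}$$
The process under $\Pi_2$ now depends on $n$, in a way that Theorem 2 of [1] leaves unspecified. We understand (1) to include that its sums in Assumption 1 are bounded in $n$, and that its $K$, $\kappa$ and $G(\cdot)$ converge to those under $\Pi_1$, the last in $L^2$. Define
$$[F]_{\alpha\beta}=\frac1{2\pi}\int\operatorname{tr}\Bigl[\frac{\partial A_\alpha}{\partial\theta_\beta}\,g\Bigr]d\omega,\qquad \Gamma_\alpha=\frac1{2\pi}\int G^*A_\alpha G\,d\omega,$$
$$[\Sigma]_{\alpha\beta}=\frac1\pi\int\operatorname{tr}[A_\alpha gA_\beta g]\,d\omega+\frac1{4\pi^2}\sum_{j,k,l,r}\kappa_{jklr}[\Gamma_\alpha]_{jk}[\Gamma_\beta]_{lr}.$$

**Theorem 2.** *Let Assumptions 1 and 3, (C1), (C2) and (1) hold, and suppose that $V_n(\theta_j)=o(n^{-1/2})$ under $\Pi_j$, $j=1,2$. Evaluate $F,W,\Sigma$ at $\theta_1$ under $\Pi_1$. If the denominator below is nonzero, then*
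$$\lim_{n\to\infty}\Pr(2|1)=\lim_{n\to\infty}\Pr(1|2)=\Phi\Bigl(-\frac{h'FW^{-1}Fh}{2\,|\Sigma^{1/2}W^{-1}Fh|}\Bigr).$$

This is the formula of Theorem 2 of [1]. Neither Assumption 2 nor the third derivatives assumed there are required.

## 5 Non-Gaussian robustness

For a scalar process, $\Gamma_\alpha=2\pi[V(\theta_1)]_\alpha/K=0$, and hence $\Sigma=W$. Under the hypotheses of Theorem 2, both error probabilities therefore tend to
$$\Phi\bigl(-\tfrac12\sqrt{h'FW^{-1}Fh}\,\bigr),$$
which does not involve $\kappa$. This is the robustness observed in Theorem 3(iii) of [1].

## 6 An example

We first record an elementary bound. Let $P=n^{-1}\sum_tm_t\ne0$ and $\rho>0$, and suppose that $-\rho P/|P|=\sum_tv_tm_t$ for a probability vector $(v_t)$. The weights $w_t=(\rho/n+|P|v_t)/(\rho+|P|)$ are feasible and satisfy $nw_t\ge(1+|P|/\rho)^{-1}$. Hence
$$L\le2|P|/\rho. \tag{2}$$
If $P=0$, then $L=0$ and (2) is trivial.

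Now let the $X(t)$ be independent standard normal variables, and take $f=|1-\theta e^{i\omega}|^{-2}$, $\theta_1=0$ and $\theta_2=1/2$. Then $V(\theta)=\theta/\pi$, so $\Pi_1$ holds, and $m_t(\theta_2)=(1-2\cos\lambda_t)|D_t|^2$.

The $|D_t|^2$ with $0<\lambda_t<\pi/4$ are i.i.d. exponential variables. Thus $\rho=-\min_tm_t(\theta_2)\to\infty$ in probability, while $P\to1/(2\pi)$. By (2), $L(\theta_2)\to0$ in probability. Section 7.1 shows that $L(\theta_1)\to0$ as well.

Hence $ELR(\theta_1:\theta_2)\to0$, whereas Lemma 3 of [1] asserts a positive limit. The rule is still consistent because $L(\theta_1)$ vanishes faster than $L(\theta_2)$.

## 7 Proofs

For a given parameter value, write
$$P=\frac1n\sum_tm_t,\qquad S=\frac1n\sum_tm_tm_t',\qquad M=\max_t|m_t| .$$

### 7.1 Consistency

The first lemma holds for arbitrary vectors $m_1,\dots,m_n$.

**Lemma 1.** *Let $a\in\mathbb R^p$ satisfy $\varepsilon:=|a|M\le1/2$. Then*

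*(i) $L\ge2a'P-(1+2\varepsilon)\,a'Sa$;*

*(ii) if $Sa=P$, then $|L-a'P|\le2\varepsilon\,a'P$.*

*Proof.* Put $x_t=a'm_t$. Since $|x_t|\le\varepsilon\le1/2$, we have $\log(1\pm x_t)\ge\pm x_t-(\tfrac12+\varepsilon)x_t^2$.

For feasible weights, the nonnegative numbers $nw_t(1+x_t)$ have mean one, so their product is at most one. Thus $L\ge(2/n)\sum_t\log(1+x_t)$, which gives (i).

If $Sa=P$, then $x_t$ and $x_t^2$ have the same mean $q=a'P\in[0,1/2]$. The weights
$$w_t=\frac{1-x_t}{n(1-q)}$$
are positive, sum to one, and satisfy $\sum_tw_tm_t=(P-Sa)/(1-q)=0$. Therefore
$$L\le2\log(1-q)-\frac2n\sum_t\log(1-x_t)\le-2q+2q+(1+2\varepsilon)q .$$
Part (i) gives $L\ge(1-2\varepsilon)q$. ∎

**Lemma 2.** *Under Assumption 1 and (C1), for each $\theta$ and each $\gamma>0$,*
$$P=V_n+O_p(n^{-1/4})=V+o_p(1),\qquad S=W+o_p(1),\qquad M=o_p(n^\gamma).$$

*Proof.* Read frequency indices modulo $n$, so that $D_{-t}=\overline{D_t}$. Put $\widehat Q(\omega_1,\dots,\omega_{k-1})=\sum_uQ(u)e^{i\sum_ju_j\omega_j}$. Uniformly in $t_1,\dots,t_k$,
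$$\operatorname{cum}\bigl([D_{t_1}]_{a_1},\dots,[D_{t_k}]_{a_k}\bigr)=\frac{n\,\mathbf 1\{\sum_jt_j\equiv0\}\,\widehat Q_{a_1\cdots a_k}(\lambda_{t_2},\dots,\lambda_{t_k})+O(1)}{(2\pi n)^{k/2}}. \tag{3}$$
To see this (cf. [3, Theorem 4.3.2]), expand by multilinearity and fix the lags $u$ from the first time index. That index runs over $\{1,\dots,n\}$ with at most $2\max_j|u_j|$ values missing. The full geometric sum gives the main term, and Assumption 1 bounds the total error.

Let $Z(\omega)$ be a centred complex normal vector with $EZZ^*=g(\omega)$ and $EZZ'=0$, and set $[Y(\omega)]_\alpha=Z^*A_\alpha(\omega;\theta)Z$. Suppose that none of $2t,\,2u,\,t\pm u$ is $0$ modulo $n$. By (3), each joint cumulant of $D_t$, $D_u$ and their conjugates is within $O(n^{-1/2})$ of the corresponding cumulant for independent $Z(\lambda_t)$ and $Z(\lambda_u)$. The same then holds for each joint moment. Only $O(n)$ pairs $(t,u)$ are excluded, and for these (3) still bounds every moment.

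Consequently, for any polynomial $\varphi$, the average $n^{-1}\sum_t\varphi(m_t)$ has mean $n^{-1}\sum_tE\varphi(Y(\lambda_t))+O(n^{-1/2})$ and variance $O(n^{-1/2})$. Chebyshev's inequality gives
$$\frac1n\sum_t\varphi(m_t)=\frac1n\sum_tE\varphi(Y(\lambda_t))+O_p(n^{-1/4}).$$
The normal moments are
$$EY_\alpha=\operatorname{tr}[A_\alpha g],\qquad EY_\alpha Y_\beta=\operatorname{tr}[A_\alpha gA_\beta g]+\operatorname{tr}[A_\alpha g]\operatorname{tr}[A_\beta g].$$
Convergence of Riemann sums now proves the claims for $P$ and $S$. Taking $\varphi(m)=|m|^{2k}$ gives $M^{2k}=O_p(n)$ for every $k$, which proves the claim for $M$. ∎

*Proof of Theorem 1(a).* By symmetry it suffices to work under $\Pi_1$, and we may take $\delta\le1/4$.

At $\theta_1$, Lemma 2 gives $P=O_p(n^{-\delta})$. By (C2), $a=S^{-1}P$ exists with probability tending to one and is $O_p(n^{-\delta})$. Hence $|a|M=o_p(1)$, and Lemma 1(ii) gives
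$$L(\theta_1)=O_p(n^{-2\delta}).$$
At $\theta_2$, take $a=n^{-\delta}V(\theta_2)$. Again $|a|M=o_p(1)$, and Lemma 1(i) gives
$$L(\theta_2)\ge n^{-\delta}\bigl\{2|V(\theta_2)|^2+o_p(1)\bigr\}.$$
By (C3), $L(\theta_2)>L(\theta_1)$ with probability tending to one. ∎

### 7.2 Contiguous categories

Theorem 2 also needs a central limit theorem, which follows from (3) by the method of cumulants.

**Lemma 3.** *Under Assumptions 1 and 3 and (C1), for each $\theta$, $\sqrt n\,(P-V_n)$ converges in law to $N(0,\Sigma)$, with $\Sigma$ evaluated at $\theta$.*

*Proof.* Fix $z\in\mathbb R^p$, and put $A=\sum_\alpha z_\alpha A_\alpha$ and $y_t=D_t^*A(\lambda_t)D_t$. By (3), $E\sum_ty_t=nz'V_n+O(1)$.

We use the product rule for cumulants [3, Theorem 2.3.2]. A joint cumulant of $r$ products of two factors is the sum, over the connected partitions of the $2r$ factors, of the products of the cumulants of the blocks. Here "connected" refers to the graph whose vertices are the blocks and whose $r$ edges join the two factors of each product.

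In $\operatorname{cum}(y_{t_1},\dots,y_{t_r})$, edge $j$ carries $t_j$ at one end and $-t_j$ at the other. Call a vertex balanced if its labels sum to $0$ modulo $n$. By (3), a partition contributes at most a constant times
$$n^{-r}\sum_Un^{|U|}\,\mathbf 1\{\text{every vertex in }U\text{ is balanced}\},$$
where $U$ runs over the sets of vertices. Choose a rooted spanning tree. Working inward from the leaves, balance at a nonroot vertex determines the label of the edge to its parent. So the indicator equals one for at most $n^{r-|U|+1}$ tuples $(t_1,\dots,t_r)$. The $r$th cumulant of $\sum_ty_t$ is therefore $O(n)$, and that of $n^{-1/2}\sum_ty_t$ tends to zero for $r\ge3$.

For $r=2$, the two connected pairings and the single block of size four give
$$\frac1n\operatorname{Var}\sum_ty_t=\frac2n\sum_t\operatorname{tr}[(Ag)^2(\lambda_t)]+\frac1{4\pi^2n^2}\sum_{t,u}\sum_{a,b,c,d}A_{ab}(\lambda_t)A_{cd}(\lambda_u)\widehat Q_{abcd}(\lambda_t,-\lambda_u,\lambda_u)+O(n^{-1}).$$
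For the linear process, with $G_\nu=0$ for $\nu<0$,
$$\sum_vQ_{abcd}(x,v,v+y)=\sum_{j,k,l,r}\kappa_{jklr}\Bigl(\sum_\nu[G_\nu]_{aj}[G_{\nu+x}]_{bk}\Bigr)\Bigl(\sum_\nu[G_\nu]_{cl}[G_{\nu+y}]_{dr}\Bigr).$$
The series converge absolutely by the Cauchy–Schwarz inequality. Comparing Fourier coefficients shows that, almost everywhere,
$$\widehat Q_{abcd}(\lambda,-\mu,\mu)=\sum_{j,k,l,r}\kappa_{jklr}\,\overline{G_{aj}(\lambda)}\,G_{bk}(\lambda)\,\overline{G_{cl}(\mu)}\,G_{dr}(\mu).$$
The two Riemann sums have continuous integrands, so the normalized variance tends to $z'\Sigma z$. The method of moments and the Cramér–Wold device finish the proof. ∎

*Proof of Theorem 2.* The error bounds in Lemmas 2 and 3 depend only on $\sup_\omega\|A_\alpha\|$ and the sums in Assumption 1. Those sums also bound the Lipschitz constants of $g$ and $\widehat Q$. Under (1), $g$ and $\widehat Q(\lambda,-\mu,\mu)$ converge in $L^1$, and hence uniformly. Both lemmas therefore apply under either category, also for $n$-dependent weight matrices that converge uniformly.

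Put $U_j=\sqrt n\,P(\theta_j)$. By (C1),
$$\sqrt n\,\{A_\alpha(\omega;\theta_2)-A_\alpha(\omega;\theta_1)\}\to\sum_\beta h_\beta\frac{\partial A_\alpha}{\partial\theta_\beta}(\omega;\theta_1)$$
uniformly in $\omega$. Lemma 2 with these weights gives $U_2-U_1=Fh+o_p(1)$. Under $\Pi_j$, Lemma 3 and the hypothesis on $V_n$ show that $U_j$ converges in law to $N(0,\Sigma)$. So both $U_1$ and $U_2$ are $O_p(1)$.

Apply Lemma 1(ii) at both parameters with $a=S^{-1}P=O_p(n^{-1/2})$. Under $\Pi_j$,
$$\begin{aligned}n\,ELR(\theta_1:\theta_2)&=U_2'W^{-1}U_2-U_1'W^{-1}U_1+o_p(1)\\&=2h'FW^{-1}U_j+(-1)^{j-1}h'FW^{-1}Fh+o_p(1).\end{aligned}$$
The limit is normal with mean $(-1)^{j-1}h'FW^{-1}Fh$ and standard deviation $2|\Sigma^{1/2}W^{-1}Fh|$. Both assertions follow. ∎

### 7.3 Consistency without a Riemann sum rate

*Proof of Theorem 1(b).* Work under $\Pi_1$. We compare $L(\theta_1)$ and $L(\theta_2)$ on the scale $1/\log n$.

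Let $\xi_t\in\mathbb R^{2s}$ list the real and imaginary parts of $D_t$, and let $\Lambda(\omega)$ be the covariance matrix of the corresponding vector for $Z(\omega)$. For $|x|,|y|\le\log n$, multilinearity bounds the $k$th cumulant of $x'\xi_t+y'\xi_u$ by $nC_k(c\,n^{-1/2}\log n)^k$, where $c$ depends only on $s$. By Assumption 2, the cumulant series has radius of convergence greater than one for large $n$, and its terms of order $k\ge3$ sum to $o(1)$. Using (3) for $k=2$, we obtain
$$Ee^{x'\xi_t+y'\xi_u}=\exp\bigl\{\tfrac12x'\Lambda(\lambda_t)x+\tfrac12y'\Lambda(\lambda_u)y+o(1)\bigr\}, \tag{4}$$
uniformly over such $x,y$ and distinct $t,u\in(0,n/2)$.

*The false parameter.* Take $y=0$ and let $x$ be $\pm\sqrt{\log n}$ times a coordinate vector. Markov's inequality and a union bound show that, for some constant $c_1$, $M(\theta_2)\le c_1\log n$ with probability tending to one. Here we use $D_{n-t}=\overline{D_t}$ and the bounded variances at $t=n/2$ and $t=n$. Lemma 1(i) with $a=V(\theta_2)/(2c_1|V(\theta_2)|\log n)$ then gives
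$$L(\theta_2)\log n\ge|V(\theta_2)|/c_1+o_p(1). \tag{5}$$

*The true parameter.* Write $m_t(\theta_1)=\psi(\lambda_t,\xi_t)$, where $\psi(\omega,\cdot)$ is a vector of quadratic forms. Fix $\omega\in(0,\pi)$ and $x$ with $x'\Lambda(\omega)x<1/2$. Let $J$ consist of the $\lfloor n^{2/3}\rfloor$ indices with $\lambda_t$ nearest to $\omega$, and put
$$x_n=x\sqrt{\log n},\qquad T_t=\exp\{x_n'\xi_t-\tfrac12x_n'\Lambda(\lambda_t)x_n\},\qquad r_t=\xi_t-\Lambda(\lambda_t)x_n .$$
By (4), uniformly over distinct $t,u\in J$ and all coordinates $l$,
$$ET_t\to1,\qquad ET_tT_u\to1,\qquad ET_t^2=O(n^{1/2}),\qquad E\,T_te^{\pm[r_t]_l}=O(1).$$
So the average of $T_t$ over $J$ tends to one in probability, and the average of $T_t|r_t|^2$ is $O_p(1)$. It follows that $\min_{t\in J}|r_t|=O_p(1)$, and hence
$$\min_t\Bigl|\frac{m_t(\theta_1)}{\log n}-\psi(\omega,\Lambda(\omega)x)\Bigr|=o_p(1). \tag{6}$$

For every unit vector $a$, some such point $v=\psi(\omega,\Lambda(\omega)x)$ has $a'v>0$. Otherwise homogeneity would give $a'Y(\omega)\le0$ almost surely for all $\omega\in(0,\pi)$, and by symmetry for all $\omega\in(-\pi,0)$. Since $V(\theta_1)=0$, this would force $a'Y(\omega)=0$ almost surely for almost every $\omega$. Then $a'W(\theta_1)a=0$, contrary to (C2).

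By compactness of the unit sphere, there are finitely many such points $v_l$ and a constant $c_2>0$ with $\max_la'v_l\ge2c_2$ for all unit $a$. By (6), with probability tending to one, the convex hull of the $m_t(\theta_1)$ contains the ball of radius $c_2\log n$ about the origin. Inequality (2) and Lemma 2 now give
$$L(\theta_1)\log n\le2|P(\theta_1)|/c_2=o_p(1).$$
Together with (5) and (C3), this proves the assertion. ∎
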